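\documentclass[12pt,oneside]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[A short proof of the $D$-basis update]{A Short Proof of the
$D$-basis Update for One-set Extensions of a Reduced Closure System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Closure system, $D$-basis, binary-direct basis, Singleton Horn
Extension problem, positive Boolean function}

\begin{abstract}
Adaricheva and Ninesling gave a five-stage algorithm that rewrites the
$D$-basis of a finite reduced closure system when a new closed set is added.
We prove its correctness by multiplying out one Boolean formula: the two
stages that create implications are the distributive law, and the two that
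delete implications are the absorption law. The proof is self-contained and
allows any binary-direct basis with all valid binary implications as the
input, provided that the extended system is reduced.
\end{abstract}

\maketitle

\section{Introduction}

A knowledge base written in Horn logic must be revised whenever a new model
is admitted. If the base is a set $\Sigma$ of implications on a finite set
$X$, its models form a closure system $\F$, and admitting $A\subseteq X$
leads to the closure system
\[
\F(A)=\F\cup\{F\cap A: F\in\F\}.
\]
Finding implications for $\F(A)$ from $\Sigma$ and $A$ is the Singleton Horn
Extension (SHE) problem of \cite{ASST}.

For the canonical direct basis, solutions go back to Mannila and
R\"aih\"a \cite{MR92} and Wild \cite{W95}; in \cite{ASST} the solution takes
the form of the \emph{body-building} formula. Adaricheva and Ninesling
\cite{AN18} treated the $D$-basis of \cite{ANR}. This case is more delicate,
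because the $D$-basis depends on an order on $X$ which the update changes.
Their main result \cite[Theorem 5.6]{AN18} says that, for a system in reduced
form, an algorithm of five stages turns the $D$-basis of $\F$ into the
$D$-basis of $\F(A)$.

Their proof is the only one we know. It checks that the new implications
compute the closure of each set $Y$, proving two inclusions for $Y\subseteq A$
and two for $Y\not\subseteq A$. One of the latter splits into three further
cases. Along the way a lifted implication is constructed twice, and an
extended implication three times. The argument concludes by the minimality of
the $D$-basis among binary-direct bases \cite[Theorem 4.5]{AN18}, whose proof
is sketched by way of the canonical direct basis.

We replace this verification by a calculation. The condition that $d$ belongs
to the new closure of an order ideal is written as a single positive Boolean
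formula, and the algorithm is seen to multiply that formula out. Every step
is an equality, so there are no separate inclusions and no cases on $Y$. The
canonical direct basis is not needed.

The algorithm, including its choices of minimal elements, and the notion of
a binary-direct basis are due to \cite{AN18}. Our tools are classical.
Multiplying by a clause and then absorbing is Berge's procedure for minimal
transversals \cite{B89}, and it also underlies the update of the canonical
direct basis. Lemma~\ref{normal} is the version for posets of the uniqueness
of the irredundant positive disjunctive normal form, see \cite{CH11}. The
description of minimal covers by minimal ideals is essentially in
\cite[Section 4]{ANR}. It links the $D$-basis to dualization in
\cite{AN17,ANV}; see also \cite{DNU} for transversals that are ideals. What
we add is the observation that the whole update, the change of order
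included, is one such multiplication.

Section~\ref{formulas} translates implications into formulas.
Section~\ref{bdirect} proves the minimality of the $D$-basis and spells out
the conventions that it requires. Section~\ref{update} states the algorithm
and proves the main theorem. The removal of a closed set, also studied in
\cite{AN18}, is not considered here.

\section{Sets of implications as positive formulas}\label{formulas}

Throughout, $X$ is a finite set. An \emph{implication} $C\to d$ has a
\emph{body} $C\subseteq X$ and a \emph{head} $d\in X$, and is \emph{binary}
if $|C|=1$. It \emph{holds} on a set $A$ if $d\in A$ or $C\not\subseteq A$,
and \emph{fails} on $A$ otherwise.

Let $[P]\in\{0,1\}$ denote the truth value of a statement $P$. We regard each
$x\in X$ as a Boolean variable, whose value at $I\subseteq X$ is $[x\in I]$.
A set $\Gamma$ of implications then gives one formula for each head:
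\[
\Gamma_d=\bigvee_{(C\to d)\in\Gamma}\ \bigwedge C .
\]
An empty disjunction is $0$, and an empty conjunction is $1$.

Given a quasi-order $\le$ on $X$, put
$Y_\downarrow=\{x: x\le y\text{ for some }y\in Y\}$. A set $I$ is an
\emph{ideal} if $I=I_\downarrow$. An implication $C\to d$ \emph{refines}
$Y\to d$ if $C\subseteq Y_\downarrow$.

When $\le$ is a partial order, we use two operations on a set of implications.
To \emph{trim} it is to replace each body $C$ by the antichain $\max C$ of its
maximal elements. To \emph{prune} a trimmed set is to delete each non-binary
member that is refined by another member.

\begin{lemma}\label{normal}
Let $\le$ be a partial order on $X$, and let $\Gamma$ be a set of
implications.
\begin{itemize}
\item[(1)] The values of $\Gamma_d$ on ideals are not changed by trimming,
nor by then deleting any members that are refined by other members.
\item[(2)] If $\Gamma$ is trimmed, its members with head $d$ that no other
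member refines are exactly the implications $\max I\to d$, where $I$ is
minimal among the ideals with $\Gamma_d(I)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
An ideal $I$ has $\Gamma_d(I)=1$ iff it contains one of the ideals
$C_\downarrow$, where $(C\to d)\in\Gamma$. So the minimal such $I$ are the
minimal ones among these $C_\downarrow$, and they determine $\Gamma_d$ on
ideals. Trimming does not change $C_\downarrow$. For antichains we have
$C=\max(C_\downarrow)$, so refinement by another member means strict
inclusion of the corresponding ideals. Both statements follow.
\end{proof}

\section{Binary-direct bases and the $D$-basis}\label{bdirect}

Let $\F$ be a closure system on $X$, with closure operator $\varphi$. Call
$C\to d$ \emph{valid} if $d\in\varphi(C)$. We use the quasi-order
\[
x\le y\iff x\in\varphi(\{y\}),
\]
for which $\varphi(Y_\downarrow)=\varphi(Y)$. The system is \emph{reduced} if
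$\le$ is a partial order.

Let $\Sigma^b$ be the set of all valid binary implications. For convenience
it includes the tautologies $x\to x$. They are not displayed in examples, and
may be erased from any final answer.

A \emph{cover} of $d$ is a set $Y$ with
$d\in\varphi(Y)\setminus Y_\downarrow$. It is \emph{minimal} if every cover
$Z\subseteq Y_\downarrow$ of $d$ contains $Y$. Following
\cite[Definition 7]{ANR}, the \emph{$D$-basis} of a reduced system is
\[
\Sigma_D=\Sigma^b\cup\{Y\to d: Y\text{ is a minimal cover of }d\}.
\]

\begin{definition}[cf.\ {\cite[Definition 4.2]{AN18}}]
A set of implications $\Sigma\supseteq\Sigma^b$ is a \emph{binary-direct}, or
\emph{b-direct}, basis of $\F$ if, for all $Y\subseteq X$,
\[
\varphi(Y)=Y_\downarrow\cup\{d:(C\to d)\in\Sigma,\ C\subseteq Y_\downarrow\}.
\]
\end{definition}

Since $\Sigma$ contains every $d\to d$ and $\varphi(Y)=\varphi(Y_\downarrow)$,
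the displayed condition is equivalent to
\begin{equation}\label{bd}
\Sigma_d(I)=[d\in\varphi(I)]\qquad\text{for all $d\in X$ and all ideals $I$.}
\end{equation}
Taking $I=C_\downarrow$ shows that every member $C\to d$ of a b-direct basis
is valid.

\begin{theorem}[cf.\ {\cite[Theorem 4.5]{AN18}}]\label{smallest}
Let $\F$ be reduced. Then $\Sigma_D$ is b-direct, and every b-direct basis of
$\F$ becomes $\Sigma_D$ when it is trimmed and pruned.
\end{theorem}

\begin{proof}
We first restate the definition of the $D$-basis as
\begin{equation}\label{D}
\Sigma_D=\Sigma^b\cup
\{\max I\to d: I\text{ is a minimal ideal with }d\in\varphi(I)\}.
\end{equation}
Let $I$ be such an ideal. If $d\in I$, then $\max I=\{d\}$. Otherwise $\max I$
is a cover of $d$, and every cover $Z\subseteq I$ has $Z_\downarrow=I$, hence
contains $\max I$. Conversely, a minimal cover $Y$ is contained in the cover
$\max Y$, and in every ideal $J\subseteq Y_\downarrow$ with $d\in\varphi(J)$.
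So $Y$ is an antichain and $Y_\downarrow$ is minimal.

Each ideal $I$ with $d\in\varphi(I)$ contains a minimal one, and all members
of $\Sigma_D$ are valid. Thus \eqref{D} gives \eqref{bd} for $\Sigma_D$.
Any b-direct basis stays b-direct when trimmed, by Lemma~\ref{normal}(1).
Pruning then leaves its binary members and its members refined by no other.
By Lemma~\ref{normal}(2) and \eqref{bd}, these make up the right side of
\eqref{D}.
\end{proof}

In particular, no b-direct basis of a reduced system is shorter than
$\Sigma_D$, every trimmed one contains $\Sigma_D$, and no non-binary member
of $\Sigma_D$ is refined by another member. These are the assertions of
\cite[Theorem 4.5]{AN18}, with some conventions made explicit. The next
example shows that the conventions are needed.

\begin{example}
(a) \emph{The system must be reduced.} Adding either $xz\to d$ or $yz\to d$ to
$\{x\to y,\ y\to x\}$ gives a b-direct basis of the same system, and no basis
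is contained in both.

(b) \emph{Containment requires trimming.} The b-direct basis
$\{a\to b,\ abc\to d\}$ does not contain the $D$-basis $\{a\to b,\ ac\to d\}$.

(c) \emph{All of $\Sigma^b$ must be present.} The set
$\{a\to b,\ a\to c,\ bc\to d\}$ has a transitive binary part, and computes
closures correctly when $Y_\downarrow$ is read from that part. Yet it omits
the member $a\to d$ of the $D$-basis.

(d) \emph{Binary implications must be exempt from pruning.} In the $D$-basis
$\{a\to b,\ b\to c,\ a\to c\}$, the second member refines the third.
\end{example}

\section{Update of the $D$-basis in the SHE problem}\label{update}

Fix $A\subseteq X$, and let $\varphi_A$ be the closure operator of $\F(A)$.
The least member of $\F(A)$ containing $Y$ is $\varphi(Y)\cap A$ if
$Y\subseteq A$, and $\varphi(Y)$ otherwise. In other words,
\begin{equation}\label{new}
[d\in\varphi_A(Y)]=[d\in\varphi(Y)]\wedge h_d(Y),
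\quad\text{where } h_d(Y)=[d\in A\text{ or }Y\not\subseteq A].
\end{equation}
For one-element sets $Y$, this describes the quasi-order $\le_A$ of $\F(A)$:
\begin{equation}\label{order}
x\le_A y\iff x\le y\ \text{ and }\ (x\in A\text{ or }y\notin A).
\end{equation}

We assume that $\F(A)$ is reduced, so that its $D$-basis is defined. By
\eqref{order}, this is automatic when $\F$ is reduced. \emph{From now on,
minimal elements, refinement, trimming and pruning refer to $\le_A$}, while
$Y_\downarrow$ still refers to $\le$. We write
$d_{\uparrow_A}=\{x: d\le_A x\}$.

Let $\Sigma$ be a b-direct basis of $\F$. We take it to be trimmed: by
\eqref{order}, trimming changes no ideal $C_\downarrow$, and has no effect on
a $D$-basis. The stages of the algorithm of \cite[Section 5]{AN18} are as
follows.

\begin{itemize}
\item[(I)] For $c\notin A$, let $A_c$ be the set of minimal elements of
$\{a\in A: c\le a\}$. For $c\in A$, let $A_c=\emptyset$.

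\item[(II)] \emph{$A$-lift.} In the body of each non-binary member of
$\Sigma$, replace one or more elements $c$ by elements of their sets $A_c$,
in all possible ways, and trim. Let $\Sigma^L$ consist of the resulting
implications that are not in $\Sigma$.

\item[(III)] Delete each member of $\Sigma^L$ that is refined by another
member of $\Sigma^L$, by a non-binary member of $\Sigma$, or by a binary
member of $\Sigma$ that holds on $A$.

\item[(IV)] \emph{Body-building.} Keep the members of $\Sigma\cup\Sigma^L$
that hold on $A$. Replace each member $C\to d$ that fails on $A$ by all the
implications $C\cup\{x\}\to d$ with $x$ minimal in
$X\setminus(A\cup d_{\uparrow_A})$, and trim.

\item[(V)] Prune. The result is denoted $\Sigma^*(A)$.
\end{itemize}

Trimming is the step of \cite{AN18} that drops from a body the elements lying
below a newly inserted one. That paper also discusses tests to speed up the
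search for refinements in (III) and (V), which we do not need.

\begin{theorem}\label{main}
If $\Sigma$ is a b-direct basis of $\F$ and $\F(A)$ is reduced, then
$\Sigma^*(A)$ is the $D$-basis of $\F(A)$. In particular, this is so for every
$A\subseteq X$ when $\F$ is reduced and $\Sigma$ is its $D$-basis.
\end{theorem}

\begin{proof}
Fix $d\in X$, and evaluate all formulas at an arbitrary $\le_A$-ideal $I$.
Such an ideal meets a set iff it contains a minimal element of that set.
Hence, with $M$ the set of minimal elements of $X\setminus A$,
\[
[I\not\subseteq A]=\bigvee M,\qquad [c\in I_\downarrow]=c\vee\bigvee A_c .
\]
For the second identity we also used \eqref{order}: if $c\le y\in I$, then
either $c\in I$, or $c\notin A$ and $y\in A$. Now \eqref{new}, together with
\eqref{bd} at the ideal $I_\downarrow$, gives
\begin{equation}\label{product}
[d\in\varphi_A(I)]=
\Bigl(\ \bigvee_{(C\to d)\in\Sigma}\ \bigwedge_{c\in C}
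\bigl(c\vee\textstyle\bigvee A_c\bigr)\Bigr)\wedge h_d .
\end{equation}
We multiply this out. By Lemma~\ref{normal}(1), trimming and stage (III) do
not affect the value.

Expanding the first factor means keeping each $c\in C$ or replacing it by an
element of $A_c$. This is stage (II). A binary $c\to d$ contributes nothing
new, since $a\to d$ is already in $\Sigma^b$ for every $a\ge c$.

Next multiply each term $\bigwedge C$ by $h_d$. If $C\to d$ holds on $A$, then
$h_d=1$ on all supersets of $C$, and the term is unchanged. If it fails, then
$d\notin A$, so $h_d=\bigvee M$, and we obtain the terms
$\bigwedge(C\cup\{x\})$ for $x\in M$. Those with $d\le_A x$ are absorbed by
the term $d$, which comes from $d\to d$. The remaining $x\in M$ are the
minimal elements of $X\setminus(A\cup d_{\uparrow_A})$, because
$d_{\uparrow_A}$ is closed upwards. This is stage (IV).

Thus the set $\Gamma$ produced by stage (IV) satisfies
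$\Gamma_d(I)=[d\in\varphi_A(I)]$. It contains all binary implications valid
in $\F(A)$, since by \eqref{order} they lie in $\Sigma$ and hold on $A$. So
$\Gamma$ is a trimmed b-direct basis of $\F(A)$, and stage (V) turns it into
the $D$-basis by Theorem~\ref{smallest}.
\end{proof}

\begin{example}
Take $X=\{a,a',x,y,d\}$, $\Sigma=\{a\to x,\ a'\to y,\ xy\to d\}$ and
$A=\{a,a'\}$, as in \cite[Examples 5.1 and 5.5]{AN18}. Here $A_x=\{a\}$,
$A_y=\{a'\}$ and $M=\{x,y,d\}$. With conjunction written as a product,
\eqref{product} reads as follows for the heads $d$, $x$ and $y$:
\begin{align*}
\bigl(d\vee(x\vee a)(y\vee a')\bigr)(x\vee y\vee d)
  &=d\vee xy\vee ay\vee xa',\\
(x\vee a)(x\vee y\vee d)&=x\vee ay\vee ad,\\
(y\vee a')(x\vee y\vee d)&=y\vee a'x\vee a'd.
\end{align*}
The seven terms with two variables are the bodies of the new $D$-basis.
\end{example}

The proof shows that stage (III) may be omitted without changing the output.
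Also, $\F$ itself need not be reduced, so an equivalence $x\leftrightarrow y$
that is broken by $A$ can be left in $\Sigma^b$.

When $\Sigma$ is the $D$-basis, stage (V) deletes only newly created
implications, in agreement with \cite{AN18}. Indeed, suppose that
$(Z\to d)\in\Gamma$ refines a non-binary $(C\to d)\in\Sigma$. Then
$Z\subseteq C_\downarrow$ is a cover of $d$ in $\F$, so $C\subseteq Z$. The
$\le_A$-antichains $C$ and $Z$ therefore generate the same $\le_A$-ideal, and
are equal.

On the other hand, stage (V) does have to compare the implications created by
body-building with one another. A remark after \cite[Proposition 5.4]{AN18}
asserts that none of them refines another, but trimming can make this happen.

\begin{example}
Let $X=\{a,b,c,d,x\}$, $\Sigma=\{x\to a,\ ab\to d,\ bc\to d\}$ and
$A=\{a,b,c\}$. There are no lifts. Since $a\le_A x$, stage (IV) turns
$ab\to d$ into $bx\to d$, while $bc\to d$ becomes $bcx\to d$. The first of
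these refines the second, and $\Sigma^*(A)=\{x\to a,\ bx\to d\}$.
\end{example}

\end{document}
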